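\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}
\usepackage{algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Initialize:}}
\newcommand{\x}{{\bf x}}
\newcommand{\I}{{\bf I}}
\newcommand{\K}{{\bf K}}
\newcommand{\M}{{\bf M}}
\newcommand{\A}{{\bf A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\deff}{\mathrm{d}_{\mathrm{eff}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
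\DeclareMathOperator{\ld}{ld}
\DeclareMathOperator{\ed}{ed}
\DeclareMathOperator{\clip}{clip}

\title{Optimal Regret with a Nearly Minimal Buffer\\ for Online Kernel Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how many examples an online kernel regression
algorithm must store when the eigenvalues of the kernel matrix decay polynomially with degree
$p>1$. Li and Liao (2023) obtained regret $O(T^{\frac1{1+p}}\ln T)$ at a computational
complexity of $O(T^{\frac{2(1+5p)}{p(1+p)}})$ for $p\ge10$, and regret $O(\sqrt{L(f)})$ at a
complexity of $O(T^{4/p})$ for $p>4$, where $L(f)$ is the loss of the comparator.
We give two randomized algorithms, NONS-COGD and COGD. The first has the minimax regret
$O(T^{\frac1{1+p}})$ with $\tilde O(T^{\frac2{1+p}})$ space and average per-round time.
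The second has regret $O(\sqrt{L(f)}+1)$ with $\tilde O(T^{1/p})$ space and average per-round
time. Both complexities are sublinear for every $p>1$, and the guarantees hold with high
probability against adaptive adversaries. We also prove that neither exponent can be lowered,
and that the minimax regret with $B$ stored examples is
$\tilde\Theta(T^{\frac1{1+p}}+TB^{-p/2})$.
\end{abstract}

\section{Introduction}

In online kernel regression a learner meets instances $\x_1,\dots,\x_T\in\mathbb R^d$ one at a
time. It predicts $\hat y_t$ for $\x_t$ and is then shown the label $y_t$. Its performance
against a function $f$ in a ball $\mathbb H$ of a reproducing kernel Hilbert space (RKHS) is
measured by the \emph{regret}
\[
\Reg(f)=\sum_{t=1}^T(\hat y_t-y_t)^2-L(f),\qquad L(f)=\sum_{t=1}^T(f(\x_t)-y_t)^2 .
\]
Two guarantees are available to a learner that keeps every example. Kernel online gradient
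descent (KOGD) has the small-loss bound $O(\sqrt{L(f)}+1)$ \cite{SST10} and costs $O(dT)$ per
round. Second-order methods such as the kernel online Newton step (KONS) have regret
$O(\mu+\deff(\mu)\ln T)$, where $\deff(\mu)$ is the effective dimension at regularization
$\mu$, and cost $O(T^2)$ \cite{GKV04,ZK13,CLV17a}. If the eigenvalues of the kernel matrix
decay polynomially with degree $p$, the latter bound is $\tilde O(T^{\frac1{1+p}})$.

Sketched-KONS \cite{CLV17a} and PROS-N-KONS \cite{CLV17b} are cheaper than KONS but lose this
rate. PKAWV, due to J\'ez\'equel, Gaillard and Rudi \cite{JGR19}, retains it with a dictionary
of $\tilde O(T^{\frac{2p}{p^2-1}})$ instances, at a cost at least quadratic in that number.
Those authors showed that $\tilde O(T^{\frac2{1+p}})$ instances suffice if all instances are
known in advance, and asked whether the gap between the two settings is real. Li and Liao
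\cite{LL23} pointed out that the implementation of PKAWV keeps all past examples. Using the
approximate linear dependence (ALD) condition, they obtained the two regret bounds at $o(T)$
complexity, by AOGD-ALD for $p>4$ and by NONS-ALD for $p\ge10$. They left the range $p<10$ open.

This leaves two questions. \emph{For which $p$ is optimal regret compatible with sublinear
complexity? How much memory does optimal regret require?}

\subsection{Main Results}

We answer both questions. Let $p>1$.
\begin{enumerate}[(1)]
\item NONS-COGD has regret $O(T^{\frac1{1+p}})$ with $\tilde O(dT^{\frac2{1+p}})$ space and
average per-round time (Corollary~\ref{cor:main}). This follows from our main result,
Theorem~\ref{thm:main}, which assumes nothing about the spectrum.
\item COGD has regret $O(\sqrt{L(f)}+1)$ with $\tilde O(dT^{1/p})$ space and average per-round
time, without knowing $p$ or $L(f)$ (Corollary~\ref{cor:small}).
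\item These two regret bounds require $\Omega(T^{\frac2{1+p}})$ and $\Omega(T^{1/p})$ stored
examples, respectively. The same lower bounds hold for the number of bits kept by an arbitrary
learner. At $p=1$ they become $\Omega(T)$, so the range $p>1$ is sharp
(Theorem~\ref{thm:lower}).
\end{enumerate}
Table~\ref{tab} compares these results with earlier ones. Unlike the algorithms of \cite{LL23},
ours are randomized. The constants and logarithmic factors in our complexity bounds are large,
and we do not improve the $O(\ln^2T)$ complexity known under exponential decay.

\begin{table}[t]
\centering\small
\begin{tabular}{lllll}
\toprule
Algorithm & Regret & Complexity & Sublinear for & Buffer\\
\midrule
PKAWV \cite{JGR19} & $\tilde O(T^{\frac1{1+p}})$ & $\tilde O(T^{\frac{4p}{p^2-1}})$
 & $p>2+\sqrt5$ & $\tilde O(T^{\frac{2p}{p^2-1}})$\\
NONS-ALD \cite{LL23} & $O(T^{\frac1{1+p}}\ln T)$ & $O(T^{\frac{2(1+5p)}{p(1+p)}})$
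 & $p\ge10$ & $O(T^{\frac{1+5p}{p(1+p)}})$\\
\textbf{NONS-COGD} & $O(T^{\frac1{1+p}})$ & $\tilde O(T^{\frac2{1+p}})$
 & $p>1$ & $\tilde O(T^{\frac2{1+p}})$\\
Lower bound & & & & $\Omega(T^{\frac2{1+p}})$\\
\midrule
AOGD-ALD \cite{LL23} & $O(\sqrt{L(f)}+1)$ & $O(T^{4/p})$ & $p>4$ & $O(T^{2/p})$\\
\textbf{COGD} & $O(\sqrt{L(f)}+1)$ & $\tilde O(T^{1/p})$ & $p>1$ & $\tilde O(T^{1/p})$\\
Lower bound & & & & $\Omega(T^{1/p})$\\
\bottomrule
\end{tabular}
\caption{Results under polynomial decay of degree $p$, with $d$ fixed. Complexity means space
and (average) per-round time, and the buffer is the number of stored instances. For PKAWV we
list the figures stated in \cite{JGR19}, without the extra storage noted in \cite{LL23}.}
\label{tab}
\end{table}

\subsection{Technical Contributions}

The algorithms above hold a matrix indexed by their dictionary, so their cost is at least the
square of its size. By our lower bound on the buffer, this cannot give a cost below
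$T^{\frac4{1+p}}$. We use matrices only on a dictionary of size $\tilde O(T^{\frac1{1+p}})$ and
treat the remaining stored instances at nearly linear cost. There are three ingredients.

The first is a compression scheme for gradient descent. It moves the coefficients of a kernel
expansion at random, in directions that hardly change the function, until many coefficients are
negligible. It never stores a Gram matrix. Unbiased removal of support vectors goes back to
\cite{ZWWJH12}. Random walks in nearly null directions come from discrepancy theory
\cite{LM15}, and their use for multiplicative sparsification from \cite{RR20}. We organize the
work by merge-and-reduce \cite{BS80}, as is done in kernel thinning \cite{SDM22}, whose
dependence on eigenvalue decay is studied in \cite{CGSDM25}. Our contribution is a scheme whose
size \emph{and} per-round time are nearly linear in the effective dimension, and which loses
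only a constant factor in regret.

The second is a spectral analysis, valid for adaptive data, of the residual sampling rule of
\cite{DRVW06,BLVZ19}. We use that rule to build the small dictionary.

The third couples a Newton step on the dictionary with gradient descent on the residuals.
Treating coarse and fine components differently is the idea behind chaining \cite{GG15} and
sketched Newton methods \cite{LACL16}. Here we cannot afford the covariance between the two
components. We show that a damping term in the gradient makes it unnecessary.

\section{Preliminary and Problem Setting}

Let $\kappa$ be a positive semidefinite (PSD) kernel on $\mathbb R^d$ with $\kappa(\x,\x)=1$
and RKHS $\mathcal H$. Write $\phi_t=\kappa(\x_t,\cdot)$, and let $\K_T$ be the kernel matrix,
with eigenvalues $\lambda_1\ge\dots\ge\lambda_T$. As in \cite{LL23}, we assume $|y_t|\le Y$ and
take $\mathbb H=\{f\in\mathcal H:\|f\|\le U\}$ with $U\ge Y$. Throughout, $T\ge2$ is known,
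$\delta\in(0,1)$ is a failure probability, and $\tilde O$ hides fixed powers of
$\ln(T/\delta)$. We write $uu^\top$ for the operator $f\mapsto\ip uf u$.

\subsection{Effective Dimension}

For a PSD operator $X$ of finite rank, put $\ed(X)=\tr(X(\I+X)^{-1})$ and
$\ld(X)=\ln\det(\I+X)$.

\begin{definition}
For $\mu>0$, let $\deff(\mu)=\ed(\K_T/\mu)$ and $\Gamma(\mu)=\ld(\K_T/\mu)$.
\end{definition}

We have $\deff(\mu)\le\Gamma(\mu)\le\deff(\mu)(1+\ln(1+T/\mu))$ \cite{JGR19}, and
$\Gamma(\mu)\ge\ln(1+T/\mu)$. We use the following standard facts freely. Both $\ed$ and $\ld$
are monotone in the PSD order. Each takes the same value at $\sum_iu_iu_i^\top$ as at the Gram
matrix of the $u_i$, and each grows by a factor of at most $c$ when its argument is multiplied
by $c\ge1$. Moreover $\ed\le\ld\le\tr$, $\ld(X+X')\le\ld(X)+\ld(X')$, and
\begin{equation}\label{eq:pot}
\sum_tu_t^\top\Big(\I+\sum_{i\le t}u_iu_i^\top\Big)^{-1}u_t\le\ld\Big(\sum_tu_tu_t^\top\Big).
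\end{equation}
We say that the eigenvalues \emph{decay with degree $p$} if $\lambda_i\le RTi^{-p}$ for all
$i$, with $R$ a constant. For $p>1$ this gives, for all $\mu>0$,
\begin{equation}\label{eq:poly}
\Gamma(\mu)\le\int_0^\infty\ln\Big(1+\frac{RT}{\mu x^p}\Big)dx
=\frac{\pi}{\sin(\pi/p)}\Big(\frac{RT}\mu\Big)^{1/p}.
\end{equation}

\subsection{Online Kernel Regression}

The adversary is adaptive. Each of its choices may depend on everything that has happened so
far, including the learner's past random draws. In particular $y_t$ may depend on $\hat y_t$.
Hence $\K_T$ is random, and our bounds refer to its realized value. The learner accesses
$\kappa$ only through evaluations, each costing $O(d)$. As in the work cited above, time and
space are counted in exact real arithmetic.

\section{Approximating KOGD}

We first treat online linear optimization over the unit ball of a Hilbert space, since both
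regression algorithms reduce to it. In round $t$ the learner plays $h_t$ with $\|h_t\|\le1$.
It then receives a scalar $|g_t|\le G$ and a vector $\|v_t\|\le1$, and pays $g_t\ip{v_t}{h_t}$.

\subsection{Algorithm}

Compressed online gradient descent (COGD, Algorithm~\ref{alg:cogd}) stores
$h=\sum_{i\in\cS}a_iv_i$, where $\cS$ is a set of past rounds called \emph{atoms}. Each atom has
a \emph{weight} $w_i$, which is the product of the random factors applied to it so far. It also
has a fixed number $s_i\ge1$ and a \emph{mass} $q_i=w_is_i$. To \emph{normalize} means to divide
all $a_i$ by $\max\{1,\|h\|\}$, leaving the weights unchanged. This projects $h$ onto the unit
ball.

\begin{algorithm}[t]
\caption{COGD}\label{alg:cogd}
\begin{algorithmic}[1]
\REQUIRE $T$, $G$, $\delta$
\ENSURE $\Lambda=\lceil2^{12}\ln(T/\delta)\rceil$, $n=\Lambda^6$, $\cS=\emptyset$
\FOR{$t=1,\dots,T$}
\STATE Play $h_t=h$, receive $(g_t,v_t)$, and set $\eta_t=(G^2+\sum_{i\le t}g_i^2)^{-1/2}$
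\STATE Add $t$ to $\cS$ with $a_t=-\eta_tg_t$, $w_t=1$, $s_t=1+T\eta_t^2g_t^2$, and normalize
\FOR{$j=1,2,\dots$ such that $2^j$ divides $t$}
\STATE $I=\{t-2^j+1,\dots,t\}$
\WHILE{$\cB=\cS\cap I$ has at least $2n$ atoms}
\STATE Let $Q=\sum_{i\in\cB}q_i$, and let $\cA$ consist of the $n$ atoms of least mass in $\cB$
\STATE Draw $\varepsilon$ uniformly from $\{\pm1\}^{\cA}$ and compute $z$ by
 \eqref{eq:M} and \eqref{eq:rcd}
\IF{$\|z\|_2^2<n/4$ or $\|z\|_\infty>\sqrt\Lambda$}
\STATE $n\leftarrow2n$
\ELSE
\STATE Draw a uniform sign $\sigma$, and multiply $a_i$ and $w_i$ by
 $1+\frac{\sigma z_i}{2\sqrt\Lambda}$ for all $i\in\cA$
\STATE Delete all atoms with $w_i<1/T$, and normalize
\ENDIF
\ENDWHILE
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

Whenever a dyadic interval of rounds ends, COGD thins the atoms of that interval. For the
selected set $\cA$, define
\begin{equation}\label{eq:M}
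\M=\frac{\Lambda^4nT}{Q}\big(a_ia_k\ip{v_i}{v_k}\big)_{i,k\in\cA},\qquad{\bf N}=\I+\M .
\end{equation}
Multiplying a random sign vector $\varepsilon$ by ${\bf N}^{-1}$ suppresses the directions that
would change $h$ much. If $\ed(\M)$ is small compared with $n$, most of $\varepsilon$ survives.
We approximate ${\bf N}^{-1}\varepsilon$ by randomized coordinate descent \cite{LevL10}.
Starting from $z=0$, repeat $\lceil\Lambda\tr{\bf N}\rceil$ times:
\begin{equation}\label{eq:rcd}
\text{draw $i\in\cA$ with probability }\frac{N_{ii}}{\tr{\bf N}},\qquad
z_i\leftarrow z_i+\frac{\varepsilon_i-({\bf N}z)_i}{N_{ii}} .
\end{equation}

Only the diagonal of $\M$ is stored. The entry $({\bf N}z)_i$ is obtained from one inner product
of $v_i$ with $\sum_kz_ka_kv_k$. So COGD holds two expansions, this one and $h$, together with
$O(1)$ numbers per atom. A \emph{basic operation} is one of the following: taking the inner
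product of an expansion with one $v_i$, adding a multiple of one $v_i$ to it, rescaling it, or
performing $O(|\cS|)$ arithmetic operations. When one coefficient of $h$ changes, $\|h\|$ is
updated with $O(1)$ basic operations.

\subsection{Regret Bound}

\begin{theorem}\label{thm:cogd}
Let $(g_t,v_t)$ be chosen adaptively, and let $\Gamma_v=\ld(\sum_{t=1}^Tv_tv_t^\top)$. With
probability at least $1-\delta$, COGD satisfies all of the following.
\begin{enumerate}[(i)]
\item For every $\|f\|\le1$,
$\ \sum_tg_t\ip{v_t}{h_t-f}\le11\sqrt{G^2+\sum_tg_t^2}$.
\item At all times, $|\cS|=O(\Lambda^5\Gamma_v+\Lambda^9)$.
\item The total number of basic operations is $O(\Lambda^9T)$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:small}
Run COGD with $v_t=\phi_t$, $\hat y_t=Uh_t(\x_t)$, $g_t=\hat y_t-y_t$ and $G=2U$. With
probability at least $1-\delta$,
\[
\forall f\in\mathbb H,\qquad\Reg(f)\le22U\sqrt{L(f)}+528U^2,
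\]
the buffer has size $\tilde O(\deff(1))$, and the space and average per-round time are
$\tilde O(d\cdot\deff(1))$. Under decay of degree $p>1$ we have $\deff(1)=O(T^{1/p})$.
\end{corollary}

\subsection{Comparison with Previous Results}

AOGD-ALD \cite{LL23} approximates each $\phi_t$ to squared error $1/T$. This takes $T^{2/p}$
instances and a matrix with $T^{4/p}$ entries. COGD controls only the accumulated error and
needs no matrix, and each of these changes halves the exponent. Our time bound is an average
over rounds, whereas that of AOGD-ALD holds in every round. The later budgeted small-loss bounds
of \cite{LL24} require the derivative of the loss to be at most a constant times the loss, which
fails for the square loss.

\section{Approximating KONS}

We split each $\phi_t$ into its projection on a small dictionary and a residual. A second-order
method learns from the projections, and COGD learns from the residuals.

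\subsection{Column Selection by Residual Sampling}

Let $J_t$ be the size of the dictionary at the start of round $t$, with $J_1=0$, and put
$J=J_{T+1}$. Let $e_1,e_2,\dots$ be the orthonormal functions obtained by Gram--Schmidt from
the kernel sections of the dictionary, in order of arrival. Let $P_t$ be the orthogonal
projection onto the span of $e_1,\dots,e_{J_t}$. Define
\[
\psi_t=(e_j(\x_t))_{j\le J_t},\qquad r_t=\phi_t-P_t\phi_t,\qquad\alpha_t=\|r_t\|^2\le1 .
\]
The ALD condition compares $\alpha_t$ with a threshold. Following \cite{DRVW06,BLVZ19}, we
instead fix $\nu\ge1$ and add $\x_t$ at the end of round $t$ with probability $\alpha_t/\nu$.

\begin{lemma}\label{lem:dict}
Let $\delta'\in(0,1)$. Against an adaptive adversary, each of the following holds with
probability at least $1-\delta'$:
\[
\text{(i) }J\le4\Gamma(\nu)+\ln\frac1{\delta'},\quad
\text{(ii) }\sum_t\alpha_t\le2\nu\Big(J+\ln\frac1{\delta'}\Big),\quad
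\text{(iii) }\sum_tr_tr_t^\top\preceq2\nu\Big(1+\ln\frac T{\delta'}\Big)\I .
\]
\end{lemma}

The lemma concerns each residual at the time of its arrival. For this reason the features of
past rounds need no revision when the dictionary grows.

\subsection{Algorithm}

NONS-COGD (Nystr\"om online Newton step with COGD) is given in Algorithm~\ref{alg:main}, where
$\clip$ denotes truncation to $[-Y,Y]$. The prediction combines a coarse part $c_t$ and a
residual part $o_t$. The coarse part is ridge regression on surrogate labels $\tilde y_t$. In a
round without clipping, its weight vector moves by the Newton step $-2\xi_t\A_t^{-1}\psi_t$.

The residual part receives the gradient $(\xi_t+o_t)r_t$ in place of $\xi_tr_t$. Without the
damping term $o_t$, the two parts could make large errors of opposite signs. The curvature of
the square loss sees only the sum of these errors, so it would not pay for the Newton step.
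Damping contributes a term $-\sum_to_t^2$ to the analysis, and Lemma~\ref{lem:dict}(iii) shows
that it costs only $\mu U^2$ on the side of the comparator.

\begin{algorithm}[t]
\caption{NONS-COGD}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $T$, $\mu$, $U$, $Y$, $\delta$
\ENSURE $\ell=1+\ln\frac{4T}\delta$, $\nu=\frac\mu{2\ell}$, $\gamma=\frac{\mu^2}T$; the
dictionary, $\A_0$ and ${\bf b}_0$ are empty; start COGD with inputs
$(T,\,3U\sqrt{2\mu},\,\delta/4)$
\FOR{$t=1,\dots,T$}
\STATE Get $h_t$ from COGD, receive $\x_t$, and compute $\psi_t$ and $\alpha_t$
\STATE Set $c_t=\psi_t^\top\A_{t-1}^{-1}{\bf b}_{t-1}$ and $o_t=U\ip{h_t}{r_t}$, and predict
 $\hat y_t=\clip(c_t+o_t)$
\STATE Receive $y_t$, and set $\xi_t=\hat y_t-y_t$ and $\tilde y_t=\hat y_t-o_t-2\xi_t$
\STATE $\A_t=\A_{t-1}+\psi_t\psi_t^\top$ and ${\bf b}_t={\bf b}_{t-1}+\tilde y_t\psi_t$
\STATE Send $g_t=(\xi_t+o_t)\sqrt{\alpha_t+\gamma}$ and $v_t=r_t/\sqrt{\alpha_t+\gamma}$ to COGD
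\STATE With probability $\alpha_t/\nu$: add $\x_t$ to the dictionary, replace $\A_t$ by
 $\mathrm{diag}(\A_t,\mu)$, and append $0$ to ${\bf b}_t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Analysis}

\subsubsection{Regret analysis}

\begin{theorem}\label{thm:main}
Let $2(1+\ln\frac{4T}\delta)\le\mu\le T$. Against any adaptive adversary, with probability at
least $1-\delta$, NONS-COGD satisfies
\[
\forall f\in\mathbb H,\qquad\Reg(f)\le500\,\mu U^2+160\,Y^2\,\Gamma(\mu),
\]
stores $\tilde O(\deff(\mu^2/T))$ instances, and has space and average per-round time
\[
\tilde O\big(d\cdot\deff(\mu^2/T)+\deff(\mu)^2\big).
\]
\end{theorem}

On $\mathbb H$ this is, up to constants, the regret bound of the exact kernel forecaster
\cite[Proposition~1]{JGR19}. Under decay of degree $p>1$, \eqref{eq:poly} gives
$\Gamma(\mu)=O((T/\mu)^{1/p})$ and $\Gamma(\mu^2/T)=O((T/\mu)^{2/p})$. Also
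$(T/\mu)^{1/p}\le\mu$ once $\mu\ge T^{\frac1{1+p}}$. This proves the next statement, in which
constants depend on $p,R,U,Y$.

\begin{corollary}\label{cor:main}
Suppose that the eigenvalues decay with degree $p>1$ and that
$T^{\frac1{1+p}}\ge2(1+\ln\frac{4T}\delta)$. For any $\mu\in[T^{\frac1{1+p}},T]$, with
probability at least $1-\delta$, NONS-COGD has regret $O(\mu)$, stores
$\tilde O((T/\mu)^{2/p})$ instances, and has space and average per-round time
$\tilde O(d(T/\mu)^{2/p})$. In particular, $\mu=T^{\frac1{1+p}}$ gives
\[
\forall f\in\mathbb H,\quad\Reg(f)=O\big(T^{\frac1{1+p}}\big)
\qquad\text{at complexity}\qquad\tilde O\big(dT^{\frac2{1+p}}\big).
\]
\end{corollary}

\subsubsection{Comparison with more results}

Corollary~\ref{cor:main} settles the range $1<p<10$ left open in \cite{LL23}. It also lowers the
exponent by a factor of more than five for every $p\ge10$. At $p=10$, for example, the exponent
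drops from $51/55$ to $2/11$. The factor $\ln T$ disappears from the regret simply because the
bound is expressed through $\Gamma(\mu)$.

Our exponent is less than half of the one stated for PKAWV, and our buffer has the size that
\cite{JGR19} obtained with instances known in advance. So the gap they asked about can be
closed, although by a different algorithm. PKAWV competes with all of $\mathcal H$, whereas we
compete with $\mathbb H$, as \cite{LL23} does.

Rokhlin and Karapetyants \cite{RK26} study dynamic regret when the learner is given
$m$-dimensional subspaces that approximate every kernel section to error $O(m^{-\beta})$. For a
fixed comparator they obtain regret $\tilde O(T^{\frac1{1+\beta}})$ at complexity
$\tilde O(T^{\frac2{1+\beta}})$. Their assumption implies
$m\lambda_{2m}\le\sum_{i>m}\lambda_i=O(Tm^{-2\beta})$, which is decay of degree $2\beta+1$.
For fixed comparators, Corollary~\ref{cor:main} therefore halves both exponents, and it does not
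need the subspaces.

\subsubsection{Computational complexity analysis}\label{sec:impl}

We keep the Cholesky factor of the kernel matrix of the dictionary. It gains the row
$(\psi_t^\top,\sqrt{\alpha_t})$ when $\x_t$ is added. For any $\x$, one triangular solve gives
all current values $e_j(\x)$ in time $O(dJ+J^2)$. The inverse $\A_t^{-1}$ is updated in time
$O(J^2)$ by the Sherman--Morrison formula.

An atom $i$ of COGD records $(\x_i,J_i,\alpha_i)$. It does not record $\psi_i$, which is
recomputed when needed. With an expansion $u=\sum_ib_ir_i$ we keep two vectors indexed by the
current dictionary:
\[
m_j=\sum_{i:J_i\ge j}b_ie_j(\x_i),\qquad m_j'=\sum_{i:J_i<j}b_ie_j(\x_i)=\ip u{e_j}.
\]
Since $u=\sum_ib_i\phi_i-\sum_jm_je_j$ and $r_k=\phi_k-\sum_{j\le J_k}e_j(\x_k)e_j$, we have
\[
\ip u{r_k}=\sum_ib_i\kappa(\x_i,\x_k)-\sum_jm_je_j(\x_k)-\sum_{j\le J_k}m'_je_j(\x_k).
\]
A change of one $b_i$ requires one triangular solve to update $m$ and $m'$. When $\x_t$ joins the
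dictionary, we append $0$ to $m$ and $\ip u{r_t}/\sqrt{\alpha_t}$ to $m'$. Hence the total space,
the time of a basic operation, and the time per round spent outside COGD are all
\begin{equation}\label{eq:cost}
O\big(d(1+|\cS|+J)+J^2\big).
\end{equation}
Note also that $\hat y_t=\clip(f_t(\x_t))$ for
$f_t=\sum_j(\A_{t-1}^{-1}{\bf b}_{t-1})_je_j+U(\I-P_t)h_t$. This function is fixed before $\x_t$
arrives, and it lies in the span of the kernel sections of the stored instances.

\section{Lower Bounds}

\begin{definition}
A possibly randomized learner has \emph{budget $B$} if it is of one of two types.
\begin{enumerate}[(a)]
\item Before seeing $\x_t$, it fixes a function $f_t$ in the span of at most $B$ kernel sections
and a map $\chi_t:\mathbb R\to\mathbb R$. It predicts $\chi_t(f_t(\x_t))$. Its memory is
otherwise unlimited.
\item Its state between rounds takes at most $2^B$ values. It predicts an arbitrary function of
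the state, $t$, $\x_t$ and a random seed. The seed is not charged to the memory.
\end{enumerate}
\end{definition}

Type (a) includes our algorithms and those of \cite{LL23}. Type (b) is the usual model of
memory-bounded online learning; see, for example, \cite{PR23}.

\begin{theorem}\label{thm:lower}
Let $U=Y=1$ and $p\ge1$. There is a normalized kernel for which the following hold for all
integers $T\ge2$ and $B\ge1$, with adversaries whose instances always satisfy
$\lambda_i\le Ti^{-p}$.
\begin{enumerate}[(i)]
\item For each learner with budget $B$, there are an adversary and an $f\in\mathbb H$ with
$\E\,\Reg(f)\ge\frac16T(16B)^{-p/2}$.
\item For each learner with budget $B$, there are an adversary and an $f\in\mathbb H$ with
$L(f)=0$ and $\E\,\Reg(f)\ge\frac18T(16B)^{-p}$.
\item There is an adversary against which every learner has
$\E\sup_{f\in\mathbb H}\Reg(f)\ge\frac14\lfloor T^{\frac1{1+p}}\rfloor$.
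\end{enumerate}
\end{theorem}

By (i), regret $O(T^{\frac1{1+p}})$ requires $B=\Omega(T^{\frac2{1+p}})$. By (ii), regret
$O(\sqrt{L(f)}+1)$ requires $B=\Omega(T^{1/p})$. Our algorithms can be given a hard budget: take
$\delta=1/T$, and predict $0$ from the moment the stated buffer bound would be exceeded. This
adds $O(1)$ to the expected regret bound. Corollary~\ref{cor:main} and Theorem~\ref{thm:lower}
thus show that, for $p>1$, the minimax regret with $B$ stored examples, in the worst case over
kernels, is
\[
\tilde\Theta\big(T^{\frac1{1+p}}+TB^{-p/2}\big).
\]

The rate in (iii) is well known (see \cite{JGR19}), and we include it for completeness.
Orthogonal instances were used for budget lower bounds in \cite{DSS08}. At $p=1$, part (i) has
the form $T/\sqrt B$ known for convex losses without spectral assumptions \cite{LL22}. The
adversary in (i) chooses $y_t$ after seeing $\hat y_t$. We do not claim (i) for randomized
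learners facing an oblivious adversary.

\section{Conclusion}

Under polynomial decay of any degree $p>1$, both the minimax regret and the small-loss regret
of online kernel regression are attainable at sublinear complexity. In each case the space and
average time are nearly linear in the smallest possible buffer. The results are asymptotic: the
parameters of COGD were chosen to shorten the proofs and are too large for practical use.
It remains to reduce the logarithmic factors and to bound the time of every round. A
finite-precision analysis would also be needed to match Theorem~\ref{thm:lower} in bits as well
as in stored examples.

\appendix

\section{Proof of Theorem \ref{thm:cogd}}

A \emph{call} is the whole while loop for one interval $I$. A \emph{trial} is one pass through
its body. A trial that changes the coefficients is a \emph{step}, and any other trial is a
\emph{doubling}. There are at most $T$ calls, and each round lies in the intervals of at most
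$\log_2T$ calls. Every trial has $2n\le T$, so there are at most $\log_2T$ doublings in total.

At any moment the rounds so far are partitioned into dyadic intervals. Round $t$ creates the
interval $\{t\}$, and the call for $I$ begins by uniting the two halves of $I$. The atoms in one
interval of the partition form a \emph{block}. A new block has \emph{age} $0$, a union takes the
larger of the two ages, and a step increases the age of its block by one.

Write $s(I)=\sum_{t\in I}s_t$. Since $\sum_t\eta_t^2g_t^2\le\ln(1+T)$,
\begin{equation}\label{eq:s}
\sum_{t=1}^Ts_t\le T(1+\ln(1+T))\le\min\{\Lambda T,\,2T^2\}.
\end{equation}
Normalizing only shrinks coefficients, so $|a_i|\le w_i\eta_i|g_i|\le w_i$ and
$a_i^2\le w_iq_i/T$ at all times. In a trial, each $i\in\cA$ has $q_i\le Q/n$, because at least
$n$ other atoms of $\cB$ have mass at least $q_i$. Therefore
\begin{equation}\label{eq:dom}
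\frac{\Lambda^4nT}Q\sum_{i\in\cA}a_i^2v_iv_i^\top\preceq\Lambda^4\sum_{i\in\cA}w_iv_iv_i^\top .
\end{equation}
For the analysis only, let $C_t=\sum_{i\le t}v_iv_i^\top$ and let
$\tau_t=v_t^\top(\I+C_t)^{-1}v_t\le1$ be the online leverage score \cite{CMP20}. It is determined
in round $t$, and $\sum_t\tau_t\le\Gamma_v$ by \eqref{eq:pot}. In a trial, put $\rho_i=w_i\tau_i$
if $w_i\tau_i<1$, and $\rho_i=0$ otherwise.

\subsection{Technical Lemmas}

A trial is \emph{good} if its vector $z$ satisfies
\begin{enumerate}[(G1)]
\item $z^\top\M z\le n$;
\item $|\ip uz|\le\sqrt\Lambda\|u\|_2$ whenever $u$ is a coordinate vector, the all-ones vector,
$(q_i)_{i\in\cA}$ or $(\rho_i)_{i\in\cA}$;
\item $\|z\|_2\ge\sqrt n-1-\sqrt{2\ed(\M)+4\Lambda}$.
\end{enumerate}

\begin{lemma}\label{lem:good}
Given the past, a trial fails to be good with probability at most $5T\e^{-\Lambda/8}$.
\end{lemma}

\begin{proof}
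Let $z^*={\bf N}^{-1}\varepsilon$. One iteration of \eqref{eq:rcd} decreases
$\|z-z^*\|_{\bf N}^2$ by $({\bf N}(z-z^*))_i^2/N_{ii}$. The conditional mean of this decrease is
$\|{\bf N}(z-z^*)\|_2^2/\tr{\bf N}\ge\|z-z^*\|_{\bf N}^2/\tr{\bf N}$, as ${\bf N}\succeq\I$.
Initially $\|z^*\|_{\bf N}^2\le n$. By Markov's inequality, except with probability
$n\e^{-\Lambda}$, the output satisfies
\[
\|z-z^*\|_2^2+\|z-z^*\|_{\M}^2\le1 .
\]
We combine this with three properties of $z^*$.

First, $\|z^*\|_\M^2=\varepsilon^\top\M(\I+\M)^{-2}\varepsilon\le n/4$. Since
$\sqrt n/2+1\le\sqrt n$, (G1) follows.

Second, each $u$ in (G2) is fixed before $\varepsilon$ is drawn, and
$\ip u{z^*}=\ip{{\bf N}^{-1}u}\varepsilon$. By Hoeffding's inequality,
$|\ip u{z^*}|\le\frac12\sqrt\Lambda\|u\|_2$ except with probability $2\e^{-\Lambda/8}$. Since
$\frac12\sqrt\Lambda+1\le\sqrt\Lambda$, (G2) follows.

Third, $z^*=\varepsilon-{\bf H}\varepsilon$ with ${\bf H}=\M(\I+\M)^{-1}$ and
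$0\preceq{\bf H}\preceq\I$. For an independent standard Gaussian vector $\omega$,
\[
\E\,\e^{\|{\bf H}\varepsilon\|^2/4}
=\E\,\e^{\ip{{\bf H}\omega}\varepsilon/\sqrt2}
\le\E\,\e^{\|{\bf H}\omega\|^2/4}
=\det(\I-{\bf H}^2/2)^{-1/2}\le\e^{\ed(\M)/2}.
\]
So $\|{\bf H}\varepsilon\|^2\le2\ed(\M)+4\Lambda$ except with probability $\e^{-\Lambda}$, which
gives (G3).

The failure probabilities sum to at most $(3n+7)\e^{-\Lambda/8}\le5T\e^{-\Lambda/8}$.
\end{proof}

From now on we consider the \emph{stopped run}. It ends at the first trial that is not good, as
soon as $z$ has been computed. In the stopped run every step is good, and its sign $\sigma$ is
uniform given all that precedes it.

\begin{lemma}\label{lem:steps}
In the stopped run, each call makes at most $\Lambda^2$ steps, each block has age at most
$\Lambda^3$, and the block of an interval $I$ has total mass at most $2s(I)$.
\end{lemma}

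\begin{proof}
By (G2), a step increases the mass $Q$ of its block by at most
$\frac12\|(q_i)_{i\in\cA}\|_2\le Q/(2\sqrt n)\le Q/(2\Lambda^3)$. So a block of age $k$ on $I$
has mass at most $(1+\frac1{2\Lambda^3})^ks(I)$. This is at most $2s(I)$ if $k\le\Lambda^3$.

We bound the number of steps by induction on the calls. Consider a call with $|I|=2^j$, and let
$n_0$ be the value of $n$ at its start. Its block then has age at most
$(j-1)\Lambda^2\le\Lambda^3$, so $w_i\le Q\le4T^2$ by \eqref{eq:s}. Each half of $I$ has fewer
than $2n_0$ atoms, because $n$ never decreases. Thus the potential
\[
F=\sum_{i\in\cB}\ln(2Tw_i)
\]
is initially at most $4n_0\ln(8T^3)\le24n_0\ln T$. A step multiplies each weight by at least
$1/2$, so every term of $F$ is nonnegative, even at the moment of its deletion. Hence $F\ge0$,
and deletions do not increase $F$.

For $|x|\le1/2$ we have $\ln(1+x)\le x-x^2/4$. By (G2) and $\|z\|_2^2\ge n/4$, a step changes $F$
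by at most
\[
\frac{|\sum_iz_i|}{2\sqrt\Lambda}-\frac{\|z\|_2^2}{16\Lambda}
\le\frac{\sqrt n}2-\frac n{64\Lambda}\le-\frac{n_0}{128\Lambda},
\]
where we used $\sqrt n\ge\Lambda^3\ge64\Lambda$. So the call makes at most
$3072\Lambda\ln T\le\Lambda^2$ steps, and the age stays at most $j\Lambda^2\le\Lambda^3$.
\end{proof}

The stopped run therefore has at most $2\Lambda^2T$ trials. By Lemma~\ref{lem:good} and the
choice of $\Lambda$,
\begin{equation}\label{eq:stop}
\Pr(\text{some trial is not good})\le10\Lambda^2T^2\e^{-\Lambda/8}\le\delta/2 .
\end{equation}
Lemma~\ref{lem:steps} and \eqref{eq:s} also give
\begin{equation}\label{eq:sumQ}
\sum_{\text{steps}}Q\le\sum_{\text{steps}}2s(I)\le2\Lambda^2\log_2T\cdot\Lambda T\le\Lambda^4T .
\end{equation}

\begin{lemma}\label{lem:psi}
For a set $\cB$ of atoms let $\Psi(\cB)=\sum_{i\in\cB}\min\{1,w_i\tau_i\}$. With probability at
least $1-\e^{-\Lambda}$, at every moment of every round $t$ of the stopped run,
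$\Psi(\cS)\le2\sum_{i\le t}\tau_i+2\Lambda^4$.
\end{lemma}

\begin{proof}
Let $\theta_k=1/(\Lambda^3+k)$, so that $\theta_k-\theta_{k+1}\ge\theta_{k+1}^2$. Define
\[
Z=\sum_{\text{blocks }\cB}\theta_{\mathrm{age}(\cB)}\Psi(\cB)-\theta_0\sum_i\tau_i,
\]
where the last sum runs over all atoms inserted so far, including deleted ones. Initially $Z=0$.
Insertions and normalizations leave $Z$ unchanged, and unions and deletions do not increase it.

Suppose that a step turns a block $\cB$ of age $k$ into $\cB'$. Then
$\Psi(\cB')\le\Psi(\cB)+\sigma\ip\rho z/(2\sqrt\Lambda)$. By (G2), the coefficient of $\sigma$
has square at most $\|\rho\|_2^2/4\le\Psi(\cB)/4$. Since $\cosh x\le\e^{x^2/2}$,
\[
\E_\sigma\,\e^{\theta_{k+1}\Psi(\cB')}
\le\e^{(\theta_{k+1}+\theta_{k+1}^2/8)\Psi(\cB)}\le\e^{\theta_k\Psi(\cB)} .
\]
So $\e^Z$ is a nonnegative supermartingale. By Ville's maximal inequality, $Z\le\Lambda$ at all
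times with probability at least $1-\e^{-\Lambda}$. All ages are at most $\Lambda^3$, so each
block has coefficient at least $1/(2\Lambda^3)$ in $Z$. The claim follows.
\end{proof}

The last lemma is a form of Pinelis's inequality \cite{Pin94}.

\begin{lemma}\label{lem:pin}
Let $\zeta_1,\zeta_2,\dots$ be random vectors in a Hilbert space, and let $\sigma_k$ be a uniform
sign given $\zeta_k$ and the past. If $\sum_k\|\zeta_k\|^2\le1/(4\Lambda)$ surely, then
$X_k=\sum_{i\le k}\sigma_i\zeta_i$ satisfies $\sup_k\|X_k\|\le1$ with probability at least
$1-2\e^{-2\Lambda}$.
\end{lemma}

\begin{proof}
The map $u\mapsto\cosh\sqrt u$ is convex, and
$\|x\pm\zeta\|^2=\|x\|^2+\|\zeta\|^2\pm2\ip x\zeta$. For given norms, the average of
$\cosh\|x+\zeta\|$ and $\cosh\|x-\zeta\|$ is therefore largest for parallel vectors, where it
equals $\cosh\|x\|\cosh\|\zeta\|$. It follows that
$\cosh(\theta\|X_k\|)\exp(-\frac{\theta^2}2\sum_{i\le k}\|\zeta_i\|^2)$ is a supermartingale.
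Apply Ville's inequality with $\theta=4\Lambda$.
\end{proof}

\subsection{Analysis of the Regret}

Let $h^{(k)}$ be the value of $h$ before the $k$-th step, so that $\|h^{(k)}\|\le1$. The step
replaces it by the projection of $h^{(k)}+\sigma_k\zeta_k+\Delta_k$ onto the unit ball. Here
$\zeta_k=\frac1{2\sqrt\Lambda}\sum_{i\in\cA}z_ia_iv_i$, and $\Delta_k$ is minus the sum of the
deleted terms. A deleted atom has $|a_i|<1/T$, so $\sum_k\|\Delta_k\|\le1$. By (G1) and
\eqref{eq:sumQ},
\[
\sum_k\|\zeta_k\|^2=\sum_{\text{steps}}\frac{Q\,z^\top\M z}{4\Lambda^5nT}\le\frac1{4\Lambda}.
\]
Apply Lemma~\ref{lem:pin} in the stopped run to the vectors $\zeta_k$ and to the scalars
$\ip{h^{(k)}}{\zeta_k}$. For the rest of the proof, assume that both conclusions hold, that the
conclusion of Lemma~\ref{lem:psi} holds, and that all trials are good. By \eqref{eq:stop}, this
event has probability at least $1-\delta/2-\e^{-\Lambda}-4\e^{-2\Lambda}\ge1-\delta$. It does not
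depend on the comparator.

Fix $\|f\|\le1$. The $k$-th step increases $\|h-f\|^2$ by at most
\[
2\sigma_k\ip{h^{(k)}-f}{\zeta_k}+4\|\Delta_k\|+2\|\Delta_k\|^2+2\|\zeta_k\|^2 .
\]
Over any range of consecutive steps, these quantities sum to at most $8+4+2+1=15$. Let $E_t$ be
their sum over the steps of round $t$. With $1/\eta_0=0$, summation by parts gives
\[
\sum_t\frac{E_t}{\eta_t}=\sum_t\Big(\frac1{\eta_t}-\frac1{\eta_{t-1}}\Big)\sum_{i\ge t}E_i
\le\frac{15}{\eta_T}.
\]
Projections do not increase the distance to $f$, so
\[
\|h_{t+1}-f\|^2\le\|h_t-f\|^2-2\eta_tg_t\ip{v_t}{h_t-f}+\eta_t^2g_t^2+E_t .
\]
Divide by $2\eta_t$ and sum. Using $\|h_t-f\|\le2$ and $\sum_t\eta_tg_t^2\le2/\eta_T$, we obtain
\[
\sum_tg_t\ip{v_t}{h_t-f}\le\frac{2+1+7.5}{\eta_T},
\]
which proves (i).

\subsection{Analysis of the Size and the Time}

For $X\succeq C_T$ and $u=\sqrt{w_i}\,v_i$, the Sherman--Morrison formula gives
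\[
\ed(X+uu^\top)-\ed(X)=\frac{u^\top(\I+X)^{-2}u}{1+u^\top(\I+X)^{-1}u}\le\min\{1,w_i\tau_i\}.
\]
Add the terms $w_iv_iv_i^\top$, $i\in\cA$, to $C_T$ one at a time. With \eqref{eq:dom} and
Lemma~\ref{lem:psi}, this shows that in every trial
\[
\ed(\M)\le\Lambda^4\big(\ed(C_T)+\Psi(\cS)\big)\le\Lambda^4(3\Gamma_v+2\Lambda^4).
\]
A good trial has $\|z\|_\infty\le\sqrt\Lambda$, so it is a doubling only if
$\|z\|_2<\sqrt n/2$. By (G3) this forces $n<16(2\ed(\M)+4\Lambda)$. Hence
$n=O(\Lambda^4\Gamma_v+\Lambda^8)$ at all times. There are $O(\log T)$ blocks, each with fewer
than $4n$ atoms, which proves (ii).

A trial uses $O(\Lambda\tr{\bf N})$ basic operations. We have $n\le|I|\le s(I)$, and
$\tr\M\le\Lambda^4Q\le2\Lambda^4s(I)$ by \eqref{eq:dom}. So a trial uses $O(\Lambda^5s(I))$
operations. The steps use $O(\Lambda^9T)$ in total by \eqref{eq:sumQ}, the doublings use
$O(\Lambda^7T)$ by \eqref{eq:s}, and all other work uses $O(T)$. This proves (iii). \qed

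\section{Proof of Corollary \ref{cor:small}}

We have $|g_t|\le U+Y\le G$ and $\sum_tg_t^2=L(f)+\Reg(f)$. By convexity and
Theorem~\ref{thm:cogd}(i),
\[
\Reg(f)\le2U\sum_tg_t\ip{\phi_t}{h_t-f/U}\le22U\sqrt{4U^2+L(f)+\Reg(f)}.
\]
Solving this inequality gives
$\Reg(f)\le484U^2+22U\sqrt{4U^2+L(f)}\le528U^2+22U\sqrt{L(f)}$. Here $\Gamma_v=\Gamma(1)\ge1$,
and a basic operation takes time $O(d|\cS|)$. The remaining claims follow from parts (ii) and
(iii) of the theorem and from \eqref{eq:poly}. \qed

\section{Proof of Lemma \ref{lem:dict}}

Express $\phi_1,\phi_2,\dots$ in the basis obtained by applying Gram--Schmidt to all of them in
order. This places them isometrically in $\mathbb R^T$, and the coordinates of $\phi_t$ are fixed
once $\x_t$ is revealed. Let $\E_t$ denote expectation over the sampling decision of round $t$,
given all that precedes it.

\paragraph{Part (i).}
Let $V_t=\I+\nu^{-1}\sum_{i<t}\phi_i\phi_i^\top$. Let $W_t$ be the restriction of this quadratic
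form to $\ker P_t$. Then $\det W_t\ge1$, with the convention that the determinant on the zero
space is $1$. Put
\[
\beta_t=\nu^{-1}\phi_t^\top V_t^{-1}\phi_t,\qquad\beta_t'=\nu^{-1}r_t^\top W_t^{-1}r_t .
\]
The numbers $\nu\beta_t$ and $\nu\beta'_t$ are the maxima of $2\ip u{\phi_t}-u^\top V_tu$ over
$\mathbb R^T$ and over $\ker P_t$, respectively. Hence $\beta'_t\le\beta_t$. Also
$\det V_{t+1}=(1+\beta_t)\det V_t$.

If $\x_t$ is not selected, then $W_{t+1}=W_t+r_tr_t^\top/\nu$, and so
$\det W_{t+1}=(1+\beta'_t)\det W_t$. If $\x_t$ is selected, then $\phi_t$ is orthogonal to
$\ker P_{t+1}$, so $W_{t+1}$ is the restriction of $W_t$ to the orthogonal complement of $r_t$.
Cramer's rule then gives
\[
\frac{\det W_{t+1}}{\det W_t}=\frac{r_t^\top W_t^{-1}r_t}{\|r_t\|^2}=\frac{\nu\beta'_t}{\alpha_t}.
\]
The second case has probability $\alpha_t/\nu$. Therefore
\[
\E_t\big[\e^{J_{t+1}}\det W_{t+1}\big]\le(1+\beta'_t+\e\beta'_t)\,\e^{J_t}\det W_t
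\le(1+\beta_t)^4\,\e^{J_t}\det W_t .
\]
So $\e^{J_t}\det W_t/(\det V_t)^4$ is a supermartingale that starts at $1$. Since
$\ln\det V_{T+1}=\Gamma(\nu)$, Markov's inequality proves (i).

\paragraph{Part (ii).}
Let $\iota_t=J_{t+1}-J_t$. Then
\begin{equation}\label{eq:mgf}
\ln\E_t\,\e^{-\iota_t}=\ln\big(1-(1-\e^{-1})\alpha_t/\nu\big)\le-\frac{\alpha_t}{2\nu}.
\end{equation}
Thus $\E\exp(\sum_t\alpha_t/(2\nu)-J)\le1$, and Markov's inequality proves (ii).

\paragraph{Part (iii).}
We use the following consequence of Lieb's theorem \cite[Corollary~3.3]{Tro12}. For a fixed
symmetric matrix $H$ and a random symmetric matrix $X$,
\[
\E\tr\exp(H+X)\le\tr\exp(H+\ln\E\,\e^X).
\]
We have $P_{t+1}-P_t=\iota_tr_tr_t^\top/\alpha_t$, read as $0$ if $\alpha_t=0$. By
\eqref{eq:mgf}, $\ln\E_t\,\e^{-(P_{t+1}-P_t)}\preceq-r_tr_t^\top/(2\nu)$. Since $\tr\exp$ is
monotone,
\[
\tr\exp\Big(\frac1{2\nu}\sum_{i<t}r_ir_i^\top-P_t\Big)
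\]
is a supermartingale that starts at $T$. By Markov's inequality, with probability at least
$1-\delta'$, we have $\frac1{2\nu}\sum_tr_tr_t^\top\preceq P_{T+1}+\ln(T/\delta')\I$. As
$P_{T+1}\preceq\I$, this proves (iii). \qed

\section{Proof of Theorem \ref{thm:main}}

The assumption on $\mu$ gives $\nu\ge1$, $\mu\ge6$ and $\alpha_t+\gamma\le2\mu$. Also
$|\xi_t|\le2Y$ and $|o_t|\le U$. Hence $\|v_t\|\le1$ and $|g_t|\le G=3U\sqrt{2\mu}$. For COGD,
the adversary and the rest of Algorithm~\ref{alg:main} together form an adaptive adversary.
With probability at least $1-\delta$, the conclusions of Theorem~\ref{thm:cogd} hold together
with all three parts of Lemma~\ref{lem:dict} for $\delta'=\delta/4$. We work on this event.
Since $\Gamma(\nu)\le2\ell\,\Gamma(\mu)$, the lemma gives
\begin{equation}\label{eq:dictuse}
J\le8\ell\,\Gamma(\mu)+\ell,\qquad
\bar\alpha:=\frac1\mu\sum_t\alpha_t\le8\Gamma(\mu)+2,\qquad
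\sum_tr_tr_t^\top\preceq\mu\I .
\end{equation}

Fix $f\in\mathbb H$, and put $c_t^*=\ip f{P_t\phi_t}$, $o_t^*=\ip f{r_t}$ and
$\hat c_t=\hat y_t-o_t$. Then $\hat y_t-f(\x_t)=(\hat c_t-c_t^*)+(o_t-o_t^*)$. The regret of
round $t$ equals $2\xi_t(\hat y_t-f(\x_t))-(\hat y_t-f(\x_t))^2$. The inequality
$(a+b)^2\ge a^2/2-b^2$ therefore yields
\[
\Reg(f)\le
\underbrace{\sum_t\Big[2\xi_t(\hat c_t-c_t^*)-\tfrac12(\hat c_t-c_t^*)^2\Big]}_{\mathcal T_1}
+\underbrace{\sum_t\Big[2\xi_t(o_t-o_t^*)+(o_t-o_t^*)^2\Big]}_{\mathcal T_2}.
\]

\subsection{Analysis of $\mathcal T_1$}

Since $\tilde y_t=\hat c_t-2\xi_t$,
\[
\mathcal T_1=\frac12\sum_t\big[4\xi_t^2-(c_t^*-\tilde y_t)^2\big].
\]
Pad every $\psi_t$ with zeros to length $J$. Then $c_t$ is exactly the prediction of online ridge
regression in $\mathbb R^J$ on the sequence $(\psi_t,\tilde y_t)$, with $\A_0=\mu\I$. Put
$\pi_t=\psi_t^\top\A_{t-1}^{-1}\psi_t$. The identity of Zhdanov and Kalnishkan \cite{ZK13}, which
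holds for every sequence, states that
\[
\sum_t\frac{(c_t-\tilde y_t)^2}{1+\pi_t}
=\min_{{\bf w}\in\mathbb R^J}\Big\{\mu\|{\bf w}\|_2^2+\sum_t({\bf w}^\top\psi_t-\tilde y_t)^2\Big\}.
\]
The vector ${\bf w}=(\ip f{e_j})_{j\le J}$ has norm at most $U$ and satisfies
${\bf w}^\top\psi_t=c_t^*$ for all $t$.

Next, $c_t-\tilde y_t=(c_t+o_t-\hat y_t)+2\xi_t$. If the first summand is positive, then
$\hat y_t=Y$ and so $\xi_t\ge0$. If it is negative, then $\hat y_t=-Y$ and so $\xi_t\le0$. In all
cases $(c_t-\tilde y_t)^2\ge4\xi_t^2$. The identity thus gives
$\sum_t4\xi_t^2/(1+\pi_t)\le\mu U^2+\sum_t(c_t^*-\tilde y_t)^2$. Since
$\pi_t/(1+\pi_t)=\psi_t^\top\A_t^{-1}\psi_t$, we conclude from \eqref{eq:pot} that
\[
\mathcal T_1\le\frac{\mu U^2}2+2\sum_t\frac{\xi_t^2\pi_t}{1+\pi_t}
\le\frac{\mu U^2}2+8Y^2\ld\Big(\frac1\mu\sum_t\psi_t\psi_t^\top\Big).
\]
The vectors $\psi_t$ have the same Gram matrix as the vectors $\phi_t-r_t$, and
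$(\phi_t-r_t)(\phi_t-r_t)^\top\preceq2\phi_t\phi_t^\top+2r_tr_t^\top$. So the last
log-determinant is at most $2\Gamma(\mu)+2\bar\alpha$, and
\begin{equation}\label{eq:T1}
\mathcal T_1\le\tfrac12\mu U^2+16Y^2\big(\Gamma(\mu)+\bar\alpha\big).
\end{equation}

\subsection{Analysis of $\mathcal T_2$}

The $t$-th summand of $\mathcal T_2$ equals $2(\xi_t+o_t)(o_t-o_t^*)-o_t^2+(o_t^*)^2$. Moreover
$(\xi_t+o_t)(o_t-o_t^*)=Ug_t\ip{v_t}{h_t-f/U}$, and $\sum_t(o_t^*)^2\le\mu U^2$ by
\eqref{eq:dictuse}. Theorem~\ref{thm:cogd}(i) and the AM--GM inequality give
\[
\mathcal T_2\le22U\sqrt{G^2+\sum_tg_t^2}-\sum_to_t^2+\mu U^2
\le485\mu U^2+\frac{G^2+\sum_tg_t^2}{4\mu}-\sum_to_t^2 .
\]
Now $g_t^2\le2(\xi_t^2+o_t^2)(\alpha_t+\gamma)\le8Y^2(\alpha_t+\gamma)+4\mu o_t^2$, so the terms
in $o_t^2$ cancel. With $G^2=18\mu U^2$ and $\gamma T=\mu^2$, we obtain
\begin{equation}\label{eq:T2}
\mathcal T_2\le485\mu U^2+4.5U^2+2Y^2(\bar\alpha+\mu).
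\end{equation}
Add \eqref{eq:T1} and \eqref{eq:T2}, and use \eqref{eq:dictuse}, $Y\le U$ and $\mu\ge6$:
\[
\Reg(f)\le487.5\mu U^2+40.5U^2+160Y^2\Gamma(\mu)\le500\mu U^2+160Y^2\Gamma(\mu).
\]

\subsection{Analysis of the Complexity}

Let $P=P_{T+1}$. Then $(\I-P)r_t=(\I-P)\phi_t$ for all $t$. So the Gram matrix of the $r_t$ is
the sum of the Gram matrix of the $Pr_t$ and that of the $(\I-P)\phi_t$. The first has rank at
most $J$ and norm at most $T$. The second is at most $\K_T$ in the PSD order. Since
$v_tv_t^\top\preceq r_tr_t^\top/\gamma$,
\[
\Gamma_v\le J\ln(1+T/\gamma)+\Gamma(\gamma).
\]
We have $T/\gamma\le T^2$ and $\ln2\le\Gamma(\mu)\le\Gamma(\gamma)$. By \eqref{eq:dictuse} and
Theorem~\ref{thm:cogd}(ii), it follows that $J=\tilde O(\Gamma(\mu))$ and
$|\cS|+J=\tilde O(\Gamma(\gamma))$. By Theorem~\ref{thm:cogd}(iii), COGD performs $\tilde O(1)$
basic operations per round on average. Hence \eqref{eq:cost} bounds the space and the average
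per-round time by $\tilde O(d\,\Gamma(\mu^2/T)+\Gamma(\mu)^2)$. At both arguments, $\Gamma$ is
within a factor $O(\ln T)$ of $\deff$. \qed

\section{Proof of Theorem \ref{thm:lower}}

\paragraph{The kernel.}
Choose distinct points $\x_{N,i}$ for $N\ge1$ and $1\le i\le N$, and orthonormal vectors $u_0$
and $u_{N,i}$. Put $\epsilon_N^2=N^{1-p}/2$. Let $\kappa$ be the kernel of the feature map
\[
\x_{N,i}\mapsto\sqrt{1-\epsilon_N^2}\,u_0+\epsilon_Nu_{N,i},
\]
with all other points mapped to $u_0$. Each adversary below fixes one $N$ and uses only the
points $\x_{N,1},\dots,\x_{N,N}$. Then $\K_T$ has rank at most $N$. It is the sum of a rank-one
PSD matrix and a PSD matrix of trace $\epsilon_N^2T$. So $\lambda_1\le T$, and for $2\le i\le N$,
\[
\lambda_i\le\frac{\epsilon_N^2T}{i-1}\le\frac{TN^{1-p}}i\le Ti^{-p}.
\]
For $\sigma\in\{\pm1\}^N$, the unit vector $N^{-1/2}\sum_i\sigma_iu_{N,i}$ defines a function
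$f_\sigma\in\mathbb H$ with $f_\sigma(\x_{N,i})=\sigma_i\Delta$, where $\Delta=N^{-p/2}/\sqrt2$.

\paragraph{Parts (i) and (ii).}
Let $N=16B$, so that $\Delta\le1/2$. Draw $\sigma$ uniformly, and draw each $\x_t$ independently
and uniformly from the $N$ points. Let $\hat\sigma_t\in\{\pm1\}^N$ list the signs of the
predictions that the learner would make in round $t$ at the $N$ points, counting $0$ as positive.
However the earlier labels were chosen, we claim that $\E\ip\sigma{\hat\sigma_t}\le N/2$.

For a learner of type (a), $f_t$ is constant on all but at most $B$ of the points. Hence
$\E\ip\sigma{\hat\sigma_t}\le\E|\sum_i\sigma_i|+2B\le\sqrt N+N/8\le N/2$. For a learner of type
(b), condition on the seed. Then $\hat\sigma_t$ lies in a set of at most $2^B$ vectors that does
not depend on $\sigma$. The maximal inequality for sub-Gaussian variables gives
$\E\ip\sigma{\hat\sigma_t}\le\sqrt{2NB\ln2}\le N/2$.

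Since $\x_t$ is independent of $(\sigma,\hat\sigma_t)$, the prediction has the wrong sign with
probability at least $1/4$. Thus
\begin{equation}\label{eq:wrong}
\Pr\big(|\hat y_t-f_\sigma(\x_t)|\ge\Delta\big)\ge1/4 .
\end{equation}

For (i), let $y_t=1$ if $\hat y_t\le f_\sigma(\x_t)$, and $y_t=-1$ otherwise. The regret of round
$t$ is
\[
|\hat y_t-f_\sigma(\x_t)|^2+2|\hat y_t-f_\sigma(\x_t)|\cdot|y_t-f_\sigma(\x_t)|
\ge|\hat y_t-f_\sigma(\x_t)| .
\]
By \eqref{eq:wrong}, $\E\,\Reg(f_\sigma)\ge T\Delta/4\ge TN^{-p/2}/6$.

For (ii), let $y_t=f_\sigma(\x_t)$. Then $L(f_\sigma)=0$, and \eqref{eq:wrong} gives
$\E\,\Reg(f_\sigma)\ge T\Delta^2/4=TN^{-p}/8$. In both parts, some fixed $\sigma$ attains at
least the average.

\paragraph{Part (iii).}
Let $N=\lfloor T^{\frac1{1+p}}\rfloor$. Present the $N$ points cyclically, with independent
uniform labels in $\{\pm1\}$. Every learner has expected loss at least $T$. Each point appears at
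least $T/(2N)$ times. By Khintchine's inequality, the sum of its labels has expected absolute
value at least $\frac12\sqrt{T/N}$. Let $\sigma_i$ be the sign of this sum for the $i$-th point.
Since $\Delta^2T\ge N/2$, the number $c=\sqrt N/(2\Delta\sqrt T)$ is at most $1$. So
$cf_\sigma\in\mathbb H$, and
\[
\E\,L(cf_\sigma)\le T+c^2\Delta^2T-c\Delta\sqrt{NT}=T-N/4 .
\]
This proves (iii). \qed

\end{document}
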